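\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\title[Random counterexamples to the PPT square conjecture]
{Random counterexamples to the PPT square conjecture with a von Neumann algebra as middle system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

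\begin{document}

\begin{abstract}
Let $\rho$ be a random induced state on $\C^d\otimes\C^d$ with an environment of dimension $s\geq Cd^{8/3}$. We prove that, with high probability, $\rho$ is the entanglement swapping of two PPT states, provided that the middle system may be an infinite-dimensional tracial von Neumann algebra. When $s\leq cd^3$ the state $\rho$ is also entangled, and at the lower end of the range its Schmidt number is at least of order $d^{1/3}$. Among all the states obtained by such swappings, the separable ones take up at most a fraction $(Cd^{-1/6})^{d^4-1}$ of the volume. The trace on the middle system is constructed as a sum over planar diagrams with an expansion property. We leave open whether the middle system can be made finite-dimensional. It can if the algebras that we construct are Connes embeddable.
\end{abstract}

\maketitle

\section{Introduction}

Entanglement swapping is the basic step of a quantum repeater. Alice and Bob each share a state, called a link, with a middle station. The station measures its two systems jointly, and this may leave Alice and Bob entangled. Links with positive partial transpose (PPT) cannot be distilled, and Christandl's PPT square conjecture predicted that they cannot be swapped either: {\it if both links are PPT, then the resulting state of Alice and Bob is separable.} We refer to \cite{BCHW,CMW} for its origin and its channel form.

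The conjecture holds for qutrits \cite{CMW}, but it is false in general. OpenAI \cite{OAI} found a counterexample in local dimension ten, and Correia and Faisal \cite{CF} showed that no fixed number of PPT channels always breaks entanglement. Two PPT channels do always destroy secret key \cite{DBH}. The counterexamples in \cite{OAI,CF} are specially designed maps. They do not tell us whether the failure of the conjecture is exceptional or typical.

So far, random models have supported the conjecture. Collins, Yin and Zhong \cite{CYZ} obtained it for two independent random induced states, and Nechita and Park \cite{NP} for random channels with a diagonal symmetry. The authors of \cite{CYZ} had been looking for a random counterexample. They expected that one exists in high dimension, and that its two links must be correlated.

In this article we construct such counterexamples, with an infinite-dimensional middle station. Instead of sampling the links, we sample the \emph{outcome} $\rho$ and build two correlated links from it. The middle station is described by a von Neumann algebra with a tracial state, which is also the setting of the large matrix limits of random links. We call the outcome of swapping two PPT links through such an algebra a \emph{PPT swap} (Definition \ref{def:swap}). This is a real restriction on a PPT state, since a PPT swap also satisfies the realignment criterion.

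Let $\mu_{d^2,s}$ be the distribution of the random state on $\C^d\otimes\C^d$ induced by an environment $\C^s$. Such a state becomes PPT at $s\sim4d^2$ \cite{A}, and it stays entangled at least until $s$ is of order $d^3$ \cite{ASY}. Our main result, Theorem \ref{thm:main}, shows that for
\[
Cd^{8/3}\leq s\leq cd^3
\]
a state with distribution $\mu_{d^2,s}$ is, with high probability, an entangled PPT swap. Its Schmidt number is at least of order $d^3/s$. We also show that almost all PPT swaps, in the sense of volume, are entangled as $d\to\infty$ (Corollary \ref{cor:volume}). Both facts come from a deterministic statement, Theorem \ref{thm:ball}: if a self-adjoint matrix $K$, its partial transpose and its realignment all have operator norm at most $cd^{-1/3}$, then $1+K$ is a PPT swap.

We do not prove these results with a finite-dimensional middle station. Proposition \ref{prop:connes} shows that they hold in that form as well, unless one of our explicitly defined algebras fails to be Connes embeddable.

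Here is the idea of the proof. The large matrix limit of a Wishart link is a free Poisson element. Its free cumulants are traces of products in $M_d$, and it is positive with respect to that product \cite{NS}. We need a single family of operators that is positive with respect to four products at once: those of Alice and Bob, and the two opposite ones. We define its moments by summing over planar diagrams whose faces carry four colours, keeping only the diagrams in which every set of inner vertices has enough neighbours. With this choice the moment matrix factors exactly as $L^*QL$. The operator $L$ may be very large, but $Q$ is built from blocks of small norm, and this makes it positive.

Several ideas come from elsewhere. Bo\.zejko and Speicher \cite{BS} constructed traces from diagrams with crossings when the crossing satisfies the Yang--Baxter equation, which is not available here. Factoring a moment matrix along extremal vertex separators is a method from sum-of-squares lower bounds \cite{BHKKMP}. The expansion condition and the removal of boundary pieces are inspired by small cancellation theory \cite{LS}, and our counting function by Hrushovski's predimensions \cite{H}. The bound on the Schmidt number follows the witness argument of \cite{HLLM}.

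Section 2 introduces the diagrams and their graphical calculus. Section 3 constructs the trace. Section 4 applies it to the PPT square conjecture, and Section 5 lists the questions that remain. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\section{Preliminaries}

\subsection{Some facts on plane diagrams}

A \emph{diagram} is a finite connected graph drawn in the plane, with a marked corner of the unbounded face and a colour from $\{1,2,3,4\}$ on each bounded face. Diagrams are taken up to orientation-preserving homeomorphism. The bounded faces are called \emph{cells}. The \emph{boundary walk} goes counterclockwise around the diagram, starting at the marked corner. It may repeat vertices and edges, and its length is $0$ for the diagram with one vertex and no edge. A vertex is \emph{inner} if it is not on this walk. The \emph{area} $|D|$ is the sum of $k-2$ over the cells of $D$, where $k$ is the number of sides of the cell. For a set $S$ of vertices, $N(S)$ is the set of vertices outside $S$ that have a neighbour in $S$.

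\begin{definition}
A diagram is \emph{admissible} if
\begin{enumerate}
\item[(A1)] it has no loops and no multiple edges;
\item[(A2)] whenever an edge has a cell on both sides, the two colours differ;
\item[(A3)] $|N(S)|\geq|S|+3$ for every nonempty set $S$ of inner vertices.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:basic}
Let $D$ be admissible.
\begin{enumerate}
\item If a simple closed curve, made of edges and of arcs through cells, passes through $k$ vertices and encloses $j\geq1$ vertices, then $j\leq k-3$.
\item Every cell is bounded by a simple cycle. Two non-consecutive vertices of a cell are not adjacent, and lie on no other common cell.
\end{enumerate}
\end{lemma}

\begin{proof}
The enclosed vertices are inner, and their other neighbours are on the curve. So (1) follows from (A3). A failure of (2) would give a curve through one or two vertices that encloses a vertex.
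\end{proof}

An arc through a cell that joins two non-consecutive vertices is a \emph{diagonal}. By (2), two vertices are joined by at most one edge or diagonal.

A \emph{two-sided} diagram is an admissible diagram whose boundary walk has been split into an initial part, the \emph{left side}, and a final part, the \emph{right side}. The walk starts at the \emph{top} vertex $o$, and the split occurs at the \emph{bottom} vertex $o'$. Both sides are read from top to bottom. We write $\VV$ for the set of all vertices, and $U,U'$ for the sets of vertices on the left and right sides.

A \emph{strip} is a two-sided diagram whose sides are simple paths. A \emph{disc} is a strip whose boundary walk is a simple cycle of length at least three. The vertices common to the two sides cut a strip into a vertical stack of \emph{blocks}, each of which is a single edge or a disc. By Euler's formula, a disc with $n$ boundary edges and $j$ inner vertices has area
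\begin{equation}\label{eq:area}
|D|=n-2+2j.
\end{equation}

There are at most $12^e$ rooted plane maps with $e$ edges \cite{T}. An admissible diagram with boundary length $n\geq1$ has at most $2n$ vertices by (A3), and hence at most $6n$ edges. So there are at most $C^n$ such diagrams. A disc of area $a$ has at most $3a$ edges, so there are at most $C_0^a$ discs of area $a$, for an absolute constant $C_0$.

Let $b$ be a vertex of a strip that lies on exactly one side. The \emph{spokes} of $b$ are the edges at $b$ other than the two edges of that side. They are ordered from highest to lowest.

\begin{lemma}\label{lem:fan}
Let $b_1,\ldots,b_k\notin U'$ be consecutive vertices of the left side of a strip, all of whose spokes end at inner vertices. Suppose that $b_2,\ldots,b_{k-1}$ have at least two spokes each.
\begin{enumerate}
\item If $k\geq2$ and $b_1,b_k$ have a common inner neighbour $p$, then $k=2$, and $p$ ends the lowest spoke of $b_1$ and the highest spoke of $b_2$.
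\item If $b_1$ and $b_k$ also have at least two spokes, then $b_1,\ldots,b_k$ have at least $k+1$ inner neighbours in total.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. Part (2) follows from part (1) for all lengths up to $k$, because each $b_i$ then shares at most one inner neighbour with its predecessors.

For (1), the cycle $b_1\cdots b_kp$ encloses at most $k-2$ vertices by Lemma \ref{lem:basic}. This settles the case $k=2$. If $k\geq3$, the spokes of $b_2,\ldots,b_{k-1}$ run inside this cycle and reach at least $k-1$ vertices. So one of these spokes is $b_ip$. The induction hypothesis, applied to $b_1,\ldots,b_i$ and to $b_i,\ldots,b_k$, makes it both the highest and the lowest spoke of $b_i$. This is impossible.
\end{proof}

\subsection{Graphical calculus}\label{sec:calculus}

We give $M_d$ the inner product $\Tr(a^*b)$, with norm $\|\cdot\|_2$. The operator norm is $\|\cdot\|$, and $\Gamma$ is the partial transpose on $M_d\otimes M_d$.

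Let $V$ be a finite-dimensional Hilbert space with an antiunitary involution $v\mapsto v^*$. Put $(v,w)=\langle v^*,w\rangle$, which is a symmetric bilinear form, and fix an orthonormal basis $(e_\alpha)$ with $e_\alpha^*=e_\alpha$. Let
\[
\iota_1,\iota_2,\iota_3,\iota_4:M_d\to V
\]
be linear isometries that preserve the involutions, and let $\pi_t:V\to M_d$ be the adjoint of $\iota_t$. The matrix $K_{tu}=\sum_\alpha\pi_te_\alpha\otimes\pi_ue_\alpha$ is characterized by
\[
\Tr[K_{tu}(a\otimes b)]=(\iota_ta,\iota_ub).
\]
Until the end of Section 3 we assume that
\begin{equation}\label{eq:transversal}
\|K_{tu}^\Gamma\|\leq1\qquad\text{whenever }t\neq u.
\end{equation}

Fix $0<g\leq1$. A diagram $D$ with boundary length $n$ has a \emph{weight} $z_D(v_1,\ldots,v_n)$, defined as follows. Label every edge with an index $\alpha$. If the $i$-th step of the boundary walk has label $\alpha$, it contributes the factor $(v_i,e_\alpha)$. A cell of colour $t$ with labels $\alpha_1,\ldots,\alpha_k$, read counterclockwise, contributes
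\[
g^{k-2}\Tr[(\pi_te_{\alpha_1})\cdots(\pi_te_{\alpha_k})].
\]
Multiply the factors and sum over all labellings. If $D$ is two-sided, with sides of lengths $m$ and $n$, we define $Z_D:V^{\otimes m}\to V^{\otimes n}$ by
\[
\langle w_1\otimes\cdots\otimes w_n,\,Z_D\,v_1\otimes\cdots\otimes v_m\rangle=z_D(v_1,\ldots,v_m,w_n^*,\ldots,w_1^*).
\]

The left-right mirror image of $D$ has the operator $Z_D^*$, and stacking diagrams gives the tensor product. Adding a diagonal as a new edge, with the old colour on both sides, does not change the weight, because
\[
\sum_\alpha\Tr[a\,\pi_te_\alpha]\Tr[(\pi_te_\alpha)b]=\Tr(ab).
\]
Hence, if a simple path of edges and diagonals from $o$ to $o'$ cuts $D$ into a left part $D_1$ and a right part $D_2$, each including the path, then
\begin{equation}\label{eq:product}
Z_D=Z_{D_2}Z_{D_1}.
\end{equation}
Both parts are admissible. Indeed, they satisfy (A1) by Lemma \ref{lem:basic}, they inherit (A2), and their inner vertices have the same neighbours as in $D$.

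We use three \emph{moves}, each of which cuts triangles off the left of a strip and leaves a smaller strip. In the first and third, $x,b,x'$ are consecutive on the left side and $b\notin U'$.
\begin{enumerate}
\item[$(Y)$] If $b$ has no spoke, cut off the triangle $xbx'$.
\item[$(Y^*)$] If an edge $xx'$ of the left side lies on a cell with a vertex $p\notin U$, cut off the triangle $xx'p$.
\item[$(H)$] If $b$ has exactly one spoke $bp$, and $p\notin U$, cut off the triangles $xbp$ and $bx'p$. Their colours differ by (A2).
\end{enumerate}
Moves from the right are the mirror images of these.

The move $(Y)$ splits off the operator $Y_t$ below, tensored with identities, and $(Y^*)$ splits off its adjoint. The move $(H)$ splits off the self-adjoint operator $H_{tu}$ with $t\neq u$. Writing $a=\pi_tv$, these operators are
\begin{align*}
Y_t(v\otimes w)&=g\,\iota_t(a\,\pi_tw),\\
H_{tu}(v\otimes w)&=g^2\sum_\alpha\iota_t(a\,\pi_te_\alpha)\otimes\iota_u\big((\pi_ue_\alpha)(\pi_uw)\big).
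\end{align*}
We call $Y_t,Y_t^*$ \emph{single} factors and $H_{tu}$ a \emph{double} factor.

\begin{lemma}\label{lem:moves}
A single factor has norm $g\sqrt d$, and a double factor has norm at most $g^2$. Every strip can be reduced to a path by moves $(Y)$ and $(Y^*)$.
\end{lemma}

\begin{proof}
The multiplication $M_d\otimes M_d\to M_d$ has norm $\sqrt d$. In $H_{tu}$, the first leg of $K_{tu}$ acts by right multiplication and the second by left multiplication. So $\|H_{tu}\|\leq g^2\|K_{tu}^\Gamma\|\leq g^2$.

Suppose that a strip has a cell and that $(Y^*)$ is not available. Every cell on an edge of the left side then has all its vertices on that side. Choose such a cell whose first and last vertices are as close as possible along the side. Its vertices are consecutive, since a gap would contain another such cell. So $(Y)$ applies at its second vertex. Each move lowers the area by one.
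\end{proof}

\section{A trace that is positive for four matrix products}

\subsection{The moment formula}

Let $\F=\bigoplus_{n\geq0}V^{\otimes n}$ be the algebraic tensor algebra, with the involution $(v_1\cdots v_n)^*=v_n^*\cdots v_1^*$. Define a linear functional on $\F$ by
\begin{equation}\label{eq:moments}
\varphi(v_1\cdots v_n)=\sum_Dz_D(v_1,\ldots,v_n),
\end{equation}
where $D$ runs over the admissible diagrams with boundary length $n$. If only one colour were allowed, this would be the moment formula of a centred free Poisson family.

\begin{proposition}\label{prop:moments}
The functional $\varphi$ is tracial, and
\[
\varphi(1)=1,\qquad\varphi(v)=0,\qquad\varphi(vw)=(v,w).
\]
There is a constant $C_V$ such that $|\varphi(v_1\cdots v_n)|\leq C_V^n\prod_i\|v_i\|$.
\end{proposition}

\begin{proof}
Moving the marked corner shows that $\varphi$ is tracial. The only admissible diagrams with boundary length at most two are the single vertex and the single edge. For the last claim, there are at most $C^n$ diagrams, each has at most $(\dim V)^{6n}$ labellings, and each cell contributes a factor of modulus at most one.
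\end{proof}

For $\xi,\eta\in\F$, formula \eqref{eq:moments} reads
\[
\varphi(\eta^*\xi)=\sum_{D\text{ two-sided}}\langle\eta,Z_D\xi\rangle.
\]
Our task is to show that this form is positive.

\subsection{Factorization of the moment matrix}

Let $D$ be two-sided. For $A\subset\VV\setminus U'$ put
\[
\overline A=U\cup A\cup N(A),\qquad f(A)=2|\overline A|-|A|.
\]
The function $f$ is submodular: $f(A\cup A')+f(A\cap A')\leq f(A)+f(A')$. So its minimizers are closed under intersection, and there is a smallest one, which we denote by $A(D)$.

We call $D$ \emph{left-reduced} if $A(D)=\emptyset$, that is, if
\begin{equation}\label{eq:reduced}
|A|\leq2|\overline A\setminus U|\qquad\text{for all }A\subset\VV\setminus U'.
\end{equation}
We call $D$ a \emph{left piece} if its right side is a simple path, $A(D)=\VV\setminus U'$ and $\overline{A(D)}=\VV$. Right-reduced diagrams and right pieces are the mirror images. A diagram is \emph{reduced} if it is both left-reduced and right-reduced.

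\begin{lemma}\label{lem:cut}
Let $A=A(D)$, $J=\overline A\setminus A$ and $B=\VV\setminus\overline A$. There is a unique simple path of edges and diagonals from $o$ to $o'$ with vertex set $J$ that has $A$ on its left and $B$ on its right. No edge joins two non-consecutive vertices of this path.
\end{lemma}

\begin{proof}
Add two vertices $\ell,\ell'$ in the unbounded face. Join $\ell$ to every corner along the left side and $\ell'$ to every corner along the right side. The new faces are triangles, except for one face with boundary $\ell,o,\ell',o'$.

The set $A^+=A\cup\{\ell\}$ is connected. Otherwise some component $S$ of $A$ would miss $U$. Then $\overline{A\setminus S}\subset\overline A\setminus S$, and so $f(A\setminus S)<f(A)$. Note also that every vertex of $J$ has a neighbour in $A^+$.

Let $B^+$ be the component of $\ell'$ in $B\cup\{\ell'\}$, and let $J_0$ be the set of vertices of $J$ with a neighbour in $B^+$. We claim that $B^+=B\cup\{\ell'\}$ and $J_0=J$. If not, let $R$ be a component of $(B\cup J)\setminus(B^+\cup J_0)$, and put $S=R\cap B$. The set $R$ misses $U'$, and $N(R)\subset A\cup J_0$. Therefore
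\[
f(A\cup R)-f(A)=|S|-|R\cap J|.
\]
This is negative if $S$ is empty. Suppose that $S$ is not empty. The set $R$ has at most two neighbours in $J_0$, since three such neighbours would form a $K_{3,3}$ minor with $A^+$, $B^+$ and $R$. The vertices of $S$ are inner and have no neighbours in $A$, so (A3) gives $|S|+3\leq|R\cap J|+2$. The difference is negative again. This contradicts the choice of $A$ and proves the claim.

If $|J|=1$, the path is the single vertex $o=o'$. Otherwise, contract spanning trees of $A^+$ and $B^+$ to two poles. The poles are not adjacent, and each vertex of $J$ is adjacent to both. Choosing a path of length two between the poles through each vertex of $J$ divides the sphere into $|J|$ lunes and orders $J$ cyclically. An edge within $J$ lies in a lune, so it joins consecutive vertices. Each lune contains either such an edge, or a face that meets both poles and both of its vertices from $J$. In one lune this is the face $\ell,o,\ell',o'$. In any other lune such a face is not a triangle, so it is a cell and provides a diagonal. These edges and diagonals form the required path. Any such path must visit $J$ in the cyclic order just found, and its steps are then determined by Lemma \ref{lem:basic}.
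\end{proof}

If $D$ is left-reduced, nothing lies to the left of this path. So the left side of $D$ is a simple path without \emph{chords}, that is, without edges between non-consecutive vertices. By \eqref{eq:reduced}, every vertex of $U\setminus U'$ then has a neighbour outside $U$.

\begin{lemma}\label{lem:bijection}
Cutting along the path of Lemma \ref{lem:cut} is a bijection from two-sided diagrams to pairs $(D_1,D_2)$ in which $D_1$ is a left piece, $D_2$ is left-reduced, and the right side of $D_1$ has the same length as the left side of $D_2$.
\end{lemma}

\begin{proof}
Let $f_1,f_2$ be the functions of the two parts. Then
\begin{equation}\label{eq:restrict}
f_1(A')=f(A')\ \text{ for }A'\subset A,\qquad f_2(A'')=f(A\cup A'')-|A|.
\end{equation}
So $D_1$ is a left piece and $D_2$ is left-reduced.

Conversely, take such a pair. Glue the two paths into a seam, and erase every edge of the seam that has cells of the same colour on both sides. Call the result $D$. Let $J$ be the set of vertices of the seam, and let $A$ and $B$ be the remaining vertices of $D_1$ and $D_2$. Condition (A1) holds because the seam has no chords in $D_2$, and (A2) holds by construction.

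To check (A3), let $S$ be a nonempty set of inner vertices of $D$, with parts $S_A,S_J,S_B$ in $A,J,B$. The cases $S=S_A$ and $S=S_B$ follow from the admissibility of $D_1$ and $D_2$. Otherwise $S_A\cup S_J$ is not empty. Put $R=N(S)\cap A$ and $A'=A\setminus(S_A\cup R)$. Then $\overline{A'}\subset\overline A\setminus(S_A\cup S_J)$, and in particular $A'\neq A$. Since $D_1$ is a left piece, $f_1(A')>f_1(A)$. This gives
\[
|R|\geq|S_A|+2|S_J|+1.
\]
If $S_B\neq\emptyset$, then (A3) in $D_2$ provides at least $|S_B|+3-|S_J|$ further vertices of $N(S)$. If $S_B=\emptyset$, then $S_J\neq\emptyset$, and a vertex of $S_J$ has a neighbour in $B$. In both cases $|N(S)|\geq|S|+3$.

This count used no edge of the seam. It shows that every component of $D$ meets the boundary walk, so $D$ is connected and is an admissible diagram. The erased edges are diagonals of its cells.

Finally, \eqref{eq:restrict} holds for $D$. For any $R\subset\VV\setminus U'$ we get
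\[
f(R)\geq f(R\cap A)+f(R\cup A)-f(A)\geq f(R\cap A)\geq f(A),
\]
and the last inequality is strict unless $R\supset A$. Hence $A(D)=A$, and the seam is the path of Lemma \ref{lem:cut}. So gluing and cutting are inverse to each other.
\end{proof}

Define an operator and a Hermitian form on $\F$ by
\[
L=\sum_{D\text{ left piece}}Z_D,\qquad Q(\eta,\xi)=\sum_{D\text{ reduced}}\langle\eta,Z_D\xi\rangle.
\]
In a left piece, $2|U'|\leq f(A(D))\leq f(\emptyset)=2|U|$. So $L$ does not raise degrees, and $L\xi$ is a finite sum for every $\xi\in\F$.

\begin{proposition}\label{prop:factor}
Two-sided diagrams correspond bijectively to triples made of a left piece, a reduced diagram and a right piece, with matching lengths. Consequently
\[
\varphi(\eta^*\xi)=Q(L\eta,L\xi).
\]
\end{proposition}

\begin{proof}
The mirror image of Lemma \ref{lem:bijection} cuts any two-sided diagram $D$ into a right-reduced diagram $D_0$ and a right piece. By Lemma \ref{lem:bijection} and \eqref{eq:product}, it is enough to show that $D$ is left-reduced if and only if $D_0$ is.

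Let $B$ be the smallest minimizer for the right side of $D$, and let $\widetilde B=U'\cup B\cup N(B)$, which is the vertex set of the right piece. The function $f$ of $D_0$ is the restriction of that of $D$ to the sets that miss $\widetilde B$. So it is enough to show that $A=A(D)$ misses $\widetilde B$. We have $\overline{A\setminus\widetilde B}\subset\overline A\setminus B$. Hence $f(A\setminus\widetilde B)\geq f(A)$ implies
\[
|A\cap\widetilde B|\geq2|\overline A\cap B|.
\]
By symmetry $|\overline A\cap B|\geq2|A\cap\widetilde B|$, so both sets are empty.
\end{proof}

\subsection{Norms of reduced discs}

The next estimate is the source of the exponents in our results.

\begin{proposition}\label{prop:norm}
Every reduced disc $D$ satisfies $\|Z_D\|\leq(gd^{1/6})^{|D|}$.
\end{proposition}

\begin{proof}
We write $Z_D$ as a product of $y$ single and $h$ double factors, with $y+2h=|D|$ and $y\leq h$. Then $y\leq|D|/3$, and Lemma \ref{lem:moves} gives $\|Z_D\|\leq g^{|D|}d^{y/2}$, as required.

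\medskip
\noindent{\it Step 1: reduction to cores.} Perform moves $(Y)$ and $(H)$ from the left for as long as possible, say $y_1$ and $h_1$ of them. Let $A$ be the set of removed vertices, so that $|A|=y_1+h_1$. Every vertex of $\overline A\setminus U$ has been brought to the left side by a move $(H)$. So \eqref{eq:reduced} gives $y_1\leq h_1$.

Now do the same from the right. The vertices removed in this phase lie outside $\overline A$, so the first phase did not affect their neighbours. The same count shows that there are at least as many double factors as single ones. This phase creates no new move from the left, because it changes no edge at a vertex that remains off the right side.

Neither side of the remaining strip has a chord. To see this, take a chord of the left side that skips the least number $k\geq1$ of vertices. The spokes of the skipped vertices end inside the cycle closed by the chord. As no move is available, each skipped vertex has at least two spokes. By Lemma \ref{lem:fan}, a cycle of length $k+2$ encloses at least $k+1$ vertices, which contradicts Lemma \ref{lem:basic}.

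It follows that every vertex on exactly one side has at least two spokes. Call the discs among the remaining blocks \emph{cores}. It remains to factor the operator of a core $E$ with at least as many double factors as single ones.

\medskip
\noindent{\it Step 2: chambers.} Let $o,o'$ now be the top and bottom of $E$. A \emph{rung} is a spoke that joins the two sides. Every other spoke ends at an inner vertex. List the rungs from top to bottom as $b_1b_1',\ldots,b_qb_q'$, with $b_i$ on the left. Consecutive rungs may share an end. Put $b_0'=o$ and $b_{q+1}=o'$.

The rungs cut $E$ into \emph{chambers} $E_0,\ldots,E_q$. We regard $E_i$ as a disc with top $b_i'$ and bottom $b_{i+1}$. Thus the $i$-th rung is the last edge of the right side of $E_{i-1}$ and the first edge of the left side of $E_i$. Omitting tensor factors equal to the identity,
\[
Z_E=Z_{E_q}\cdots Z_{E_0}.
\]

Call the boundary vertices of a chamber other than its top and bottom its \emph{side vertices}. Their spokes in the chamber all end at inner vertices. Every side vertex of $E_i$ has at least two such spokes, except possibly $b_i$ and $b_{i+1}'$. We say that $b_i$ or $b_{i+1}'$ is \emph{idle} in $E_i$ if it is a side vertex of $E_i$ with no spoke there. In each chamber we first remove the idle vertices, by a move $(Y)$ from the appropriate side. We count these moves in Step 3. If the chamber has no inner vertex, only an edge remains.

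Suppose that the chamber has $j\geq1$ inner vertices, and that $k$ side vertices remain. By (A3) we have $k+2\geq j+3$, and by \eqref{eq:area} the remaining area is $k+2j$. Treat the remaining left side vertices from top to bottom. Each has a spoke, and all but the first have at least two. When we reach a vertex $b$, Lemma \ref{lem:fan} shows that none of its spokes ends on the current left side, except that the highest of several spokes may already have become an edge of that side. We dispose of all its other spokes but the lowest by moves $(Y^*)$, and then remove $b$ by a move $(H)$.

These moves do not change the spokes of the right side vertices. We treat those in the same way, from the right and from bottom to top. Finally, we reduce what is left to a path by Lemma \ref{lem:moves}. We have obtained $k$ double factors. The number of single factors is therefore
\[
(k+2j)-2k=2j-k\leq k-2.
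\]
So each chamber with an inner vertex can pay for two more single factors.

\medskip
\noindent{\it Step 3: idle vertices.} Consider the rung $b_ib_i'$. Suppose that $b_i'$ is idle in $E_{i-1}$ and $b_i$ is idle in $E_i$. The two corresponding single factors are then adjacent in the product for $Z_E$. Their triangles share the rung and have different colours, so together they form one double factor.

Suppose that only $b_i$ is idle. It has a second spoke in $E$, and none below the rung. If the spoke just above the rung were a rung, then $b_{i-1}=b_i$, and $b_i'$ would be a side vertex of $E_{i-1}$. Since $b_i'$ is not idle, it would have a spoke in $E_{i-1}$. So in either case $E_{i-1}$ contains a spoke and hence an inner vertex. We charge the single factor to $E_{i-1}$.

Symmetrically, if only $b_i'$ is idle, then $E_i$ has an inner vertex, and we charge the single factor to $E_i$. No chamber is charged more than twice, which completes the proof.
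\end{proof}

\subsection{Positivity}

Let $\BB$ be the set of reduced discs, and put $c_0=1/(6C_0)$. If $g\leq c_0d^{-1/6}$, Proposition \ref{prop:norm} gives
\begin{equation}\label{eq:small}
\sum_{D\in\BB}2^{|D|}\|Z_D\|\leq\sum_{a\geq1}3^{-a}=\frac12.
\end{equation}

For $Z:V^{\otimes m}\to V^{\otimes n}$, let $Z\otimes Q$ be the form on $\F$ given by
\[
(Z\otimes Q)(w\otimes\eta,v\otimes\xi)=\langle w,Zv\rangle\,Q(\eta,\xi),\qquad v\in V^{\otimes m},\ w\in V^{\otimes n}.
\]
It is zero when the first argument has degree below $n$ or the second has degree below $m$. We write $Q_m=I_{V^{\otimes m}}\otimes Q$.

\begin{lemma}\label{lem:renewal}
If $g\leq c_0d^{-1/6}$, then $Q\geq0$, and for every $\xi\in\F$,
\begin{equation}\label{eq:dominate}
\sum_{D\in\BB}|(Z_D\otimes Q)(\xi,\xi)|\leq\tfrac12Q_1(\xi,\xi).
\end{equation}
\end{lemma}

\begin{proof}
A reduced diagram is a strip. Any stack of admissible blocks is admissible: if $S$ meets $q$ blocks, the $q$ neighbourhoods overlap in at most $q-1$ vertices. Both sides of \eqref{eq:reduced} are additive over blocks, so a stack is reduced exactly when its blocks are. Separating the top block gives
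\begin{equation}\label{eq:renewal}
Q=\Omega+Q_1+\sum_{D\in\BB}Z_D\otimes Q,
\end{equation}
where $\Omega$ is the inner product of the components of degree zero.

We prove by induction on $N$ that \eqref{eq:dominate} and $Q\geq\frac12Q_1\geq0$ hold in degrees at most $N$. This is clear for $N=0$. Assume it for $N-1$. Then $0\leq Q_m\leq2^{m-1}Q_1$ in degrees at most $N$, for every $m\geq1$. A disc has sides of lengths $m,n\geq1$ with $m+n\leq|D|+2$. By the Cauchy--Schwarz inequality for $Q$ in degrees at most $N-1$,
\[
|(Z_D\otimes Q)(\xi,\xi)|\leq\|Z_D\|\,Q_m(\xi,\xi)^{1/2}Q_n(\xi,\xi)^{1/2}\leq2^{|D|}\|Z_D\|\,Q_1(\xi,\xi).
\]
Now \eqref{eq:small} gives \eqref{eq:dominate}, and \eqref{eq:renewal} gives $Q\geq\frac12Q_1$.
\end{proof}

By a \emph{tracial algebra} $(\M,\tau)$ we mean a von Neumann algebra with a faithful normal tracial state.

\begin{theorem}\label{thm:trace}
Assume \eqref{eq:transversal}, and let $0<g\leq c_0d^{-1/6}$. There are a tracial algebra $(\M,\tau)$ and a $*$-preserving linear map $X:V\to\M$, with $\tau(X(v))=0$ and $\tau(X(v)X(w))=(v,w)$, such that the four maps
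\[
P_t:M_d\to\M,\qquad P_t(a)=\Tr(a)1+gX(\iota_ta),
\]
are completely positive.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:factor} and Lemma \ref{lem:renewal}, $\varphi$ is positive. For $v=v^*$, repeated use of the Cauchy--Schwarz inequality gives
\[
\varphi(\xi^*v^2\xi)\leq\varphi(\xi^*v^{2^k}\xi)^{2^{1-k}}\varphi(\xi^*\xi)^{1-2^{1-k}}.
\]
Letting $k\to\infty$ and using Proposition \ref{prop:moments}, we see that $v$ acts as a bounded operator $X(v)$ in the GNS representation. Let $\M$ be the von Neumann algebra that these operators generate. The cyclic vector is tracial, so it defines a faithful normal tracial state $\tau$ with the stated moments.

Fix a colour $t$. Call a two-sided diagram \emph{pointed} if both sides have positive length and its top vertex either has degree one, or has degree two and lies on a cell of colour $t$. Let
\[
G(\eta,\xi)=\sum_{D\text{ pointed}}\langle\eta,Z_D\xi\rangle.
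\]

In Lemma \ref{lem:bijection}, $D$ is pointed if and only if both $D_1$ and $D_2$ are. Indeed, if $D$ is pointed, then $o\neq o'$, and the cutting path starts with an edge at $o$ or with a diagonal of the cell at $o$. Conversely, if both parts are pointed and both have a cell at $o$, then the first edge of the seam is erased. The other cases are immediate. So Proposition \ref{prop:factor} restricts to pointed diagrams and gives
\[
G(\xi,\xi)=\Big(Q_1+\sum_{D\in\BB\text{ pointed}}Z_D\otimes Q\Big)(L'\xi,L'\xi),
\]
where $L'$ is the sum over pointed left pieces. By \eqref{eq:dominate}, $G\geq0$.

We now evaluate $G(\iota_ta\otimes\eta,\,\iota_tb\otimes\xi)$. If the top vertex has degree one, delete it. This leaves an arbitrary admissible diagram for the remaining letters, with the factor $\Tr(a^*b)$. If it has degree two, cut off the triangle at the top. This leaves a diagram with a new boundary edge carrying $g\,\iota_t(a^*b)$. Every admissible diagram of that boundary length arises exactly once in this way: the inverse operation attaches a triangle of colour $t$, and erases the old edge if its other side also has colour $t$. Therefore
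\[
G(\iota_ta\otimes\eta,\,\iota_tb\otimes\xi)=\varphi\big(\eta^*[\Tr(a^*b)+g\,\iota_t(a^*b)]\,\xi\big).
\]
Since $G\geq0$, the matrix $[P_t(a_i^*a_j)]_{i,j}$ is positive for every finite family $(a_i)$ in $M_d$. So $P_t$ is completely positive.
\end{proof}

\section{Applications to the PPT square conjecture}

\subsection{Entanglement swapping through a tracial algebra}

A linear map $\Phi:M_d\to\M$ is \emph{PPT} if both $\Phi$ and $a\mapsto\Phi(a^\T)$ are completely positive. Up to normalization, it describes the PPT link $a\otimes x\mapsto\tau(\Phi(a)x)$ on $M_d\otimes\M$.

\begin{definition}\label{def:swap}
A matrix $\rho\in M_d\otimes M_d$ is a \emph{PPT swap} if there are a tracial algebra $(\M,\tau)$ and PPT maps $\Phi,\Psi:M_d\to\M$ such that
\begin{equation}\label{eq:swap}
\Tr[\rho\,(a\otimes b)]=\tau(\Phi(a)\Psi(b))\qquad\text{for all }a,b\in M_d.
\end{equation}
\end{definition}

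For $\M=M_n$ this is the usual protocol. If $\rho_1,\rho_2$ are PPT states on $\C^d\otimes\C^n$, take
\[
\Phi(a)=\Tr_{\C^d}[\rho_1(a\otimes1)],\qquad\Psi(b)=\Tr_{\C^d}[\rho_2(b\otimes1)]^\T.
\]
Then \eqref{eq:swap} is the unnormalized state obtained by projecting the two copies of $\C^n$ onto the Bell vector, as in \cite{CYZ}.

\begin{lemma}\label{lem:class}
The PPT swaps form a convex cone. Every PPT swap $\rho$ satisfies $\rho\geq0$, $\rho^\Gamma\geq0$ and the realignment criterion
\[
\sum_i|\Tr[\rho\,(a_i\otimes b_i)]|\leq\Tr\rho
\]
for all orthonormal bases $(a_i)$ and $(b_i)$ of $M_d$.
\end{lemma}

\begin{proof}
Direct sums of algebras give the first claim. Write $\Phi(E_{ij})=\sum_kx_{ki}^*x_{kj}$ and $\Psi(E_{pq})=\sum_ly_{lp}^*y_{lq}$. Then
\[
\tau(\Phi(E_{ij})\Psi(E_{pq}))=\sum_{k,l}\tau\big((x_{ki}y_{lq}^*)^*(x_{kj}y_{lp}^*)\big)
\]
is a Gram matrix, which gives $\rho^\Gamma\geq0$. Composing $\Psi$ with the transpose gives $\rho\geq0$.

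For the last claim, we may assume by continuity that $\Phi(1)$ and $\Psi(1)$ are invertible. Choose an invertible $z\geq0$ with $z^2\Phi(1)z^2=\Psi(1)$. Replacing the maps by $z\Phi(\cdot)z$ and $z^{-1}\Psi(\cdot)z^{-1}$ does not change $\rho$, and makes $\Phi(1)=\Psi(1)$. The swap of $\Phi$ with itself is positive, and the flip $\sum_ia_i\otimes a_i^*$ is at most $1$. Hence
\[
\sum_i\tau(\Phi(a_i)\Phi(a_i)^*)\leq\tau(\Phi(1)^2)=\Tr\rho.
\]
The same holds for $\Psi$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Some PPT states of two qutrits violate the realignment criterion \cite{CW}. So for $d\geq3$, not every PPT state is a PPT swap.

\subsection{A ball of PPT swaps}

For $K\in M_d\otimes M_d$, let
\[
\|K\|_R=\sup_{\|a\|_2,\|b\|_2\leq1}|\Tr[K(a\otimes b)]|
\]
be the operator norm of its realignment, and put
\[
\tn K=\max\{\|K\|,\|K^\Gamma\|,\|K\|_R\}.
\]

\begin{theorem}\label{thm:ball}
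If $K\in M_d\otimes M_d$ is self-adjoint and $\tn K\leq c_0^2d^{-1/3}$, then $1+K$ is a PPT swap through a tracial algebra.
\end{theorem}

\begin{proof}
Let $g=c_0d^{-1/6}$ and $K_0=g^{-2}K$, so that $\tn{K_0}\leq1$. On $M_d\oplus M_d$ consider the Hermitian form
\[
\langle(a,b),(a',b')\rangle=\Tr(a^*a')+\Tr(b^*b')+\Tr[K_0(a^*\otimes b'+a'\otimes b^*)].
\]
It is positive semidefinite because $\|K_0\|_R\leq1$. Let $V$ be the quotient by its kernel, with the involution $(a,b)^*=(a^*,b^*)$. Define
\[
\iota_1a=(a,0),\qquad\iota_2a=(a^\T,0),\qquad\iota_3b=(0,b),\qquad\iota_4b=(0,b^\T).
\]
Then $K_{12}=K_{34}=\sum_{i,j}E_{ij}\otimes E_{ij}$, whose partial transpose is the flip. Up to a full transpose, each of $K_{13},K_{14},K_{23},K_{24}$ equals $K_0$ or $K_0^\Gamma$. So \eqref{eq:transversal} holds, and Theorem \ref{thm:trace} applies.

Since $P_1(a^\T)=P_2(a)$ and $P_3(b^\T)=P_4(b)$, the maps $\Phi=P_1$ and $\Psi=P_3$ are PPT. Finally,
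\[
\tau(\Phi(a)\Psi(b))=\Tr(a)\Tr(b)+g^2(\iota_1a,\iota_3b)=\Tr[(1+K)(a\otimes b)].\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:volume}
Let $\mathcal S_d$ be the set of separable states on $\C^d\otimes\C^d$, and let $\mathcal W_d$ be the set of states that are PPT swaps through a tracial algebra. Then, for $d\geq2$,
\[
\frac{\vol(\mathcal S_d)}{\vol(\mathcal W_d)}\leq\big(Cd^{-1/6}\big)^{d^4-1}.
\]
\end{corollary}

\begin{proof}
Let $G$ be a standard Gaussian vector in the space of self-adjoint matrices of trace zero, which has dimension $d^4-1$. Each of the three norms in $\tn G$ is the norm of a bilinear form on $\C^{d^2}\times\C^{d^2}$. On unit vectors this form takes values $\Tr(GZ)$ with $\|Z\|_2=1$. The usual net argument \cite[Section 4.4]{V} gives $\mathbb E\tn G\leq Cd$. Since $\mathbb E\|G\|_2\geq cd^2$, the mean of $\tn\cdot$ over the unit sphere is at most $C/d$.

By polar integration and Jensen's inequality, the unit ball of $\tn\cdot$ in this space has volume radius at least $cd$. By Theorem \ref{thm:ball}, $\mathcal W_d$ contains a translate of $c_0^2d^{-7/3}$ times this ball. So its volume radius is at least $cd^{-4/3}$. The volume radius of $\mathcal S_d$ is at most $Cd^{-3/2}$ \cite[Chapter 9]{AS}.
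\end{proof}

\subsection{Random induced states are PPT swaps}

Recall that $\mu_{d^2,s}$ is the distribution of $W/\Tr W$, where $W=GG^*$ and $G$ is a $d^2\times s$ matrix with independent standard complex Gaussian entries. The Schmidt number of a state is the least $k$ such that it is a mixture of pure states of Schmidt rank at most $k$. A state is entangled exactly when this number exceeds one.

The estimates in the next lemma are standard.

\begin{lemma}\label{lem:wishart}
Let $s\geq Cd^2$ and $K=W/s-1$. With probability at least $1-Ce^{-cd}$, the following hold.
\begin{enumerate}
\item $\tn K\leq Cd/\sqrt s$.
\item $|\langle\psi,K\psi\rangle|\leq C\sqrt{kd/s}$ for every $k\leq d$ and every unit vector $\psi$ of Schmidt rank at most $k$.
\item $\|K\|_2^2\geq cd^4/s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a fixed matrix $Z$ with $\|Z\|_2\leq1$ and for $0<u\leq1$, Bernstein's inequality \cite[Section 2.8]{V} gives
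\begin{equation}\label{eq:bernstein}
\mathbb P(|\Tr(KZ)|>u)\leq4e^{-csu^2}.
\end{equation}
A union bound over $\frac14$-nets of the unit sphere of $\C^{d^2}$ gives (1), except with probability $Ce^{-d^2}$.

For (2), let $M$ be the supremum of $|\langle\psi,K\psi'\rangle|$ over unit vectors of Schmidt rank at most $k$. Viewed as matrices, these vectors are products of a $d\times k$ isometry and a $k\times d$ matrix of Hilbert--Schmidt norm one. So they have a $\frac18$-net with at most $e^{Ckd}$ points. The difference of two of them is an orthogonal sum of two vectors of Schmidt rank at most $k$. Hence $M$ is at most twice the maximum over the net. By \eqref{eq:bernstein}, $M\leq C\sqrt{kd/s}$ except with probability $Ce^{-kd}$. Now sum over $k$.

For (3), split the rows of $G$ into two nearly equal blocks $G_1,G_2$. By (1), $G_1G_1^*\geq s/2$ with the required probability. Conditionally on such a $G_1$, we have $G_1G_2^*=(G_1G_1^*)^{1/2}G'$, where $G'$ has at least $cd^4$ independent standard Gaussian entries. Thus
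\[
\|K\|_2^2\geq\|G_1G_2^*\|_2^2/s^2\geq\|G'\|_2^2/(2s)\geq cd^4/s,
\]
except with probability $Ce^{-cd^4}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $d\geq2$ and $s\geq Cd^{8/3}$, and let $\rho$ have distribution $\mu_{d^2,s}$. With probability at least $1-Ce^{-cd}$, the state $\rho$ is a PPT swap through a tracial algebra, and its Schmidt number is greater than $cd^3/s$. In particular, if
\[
Cd^{8/3}\leq s\leq cd^3,
\]
then with this probability $\rho$ is an entangled PPT swap.
\end{theorem}

\begin{proof}
We work on the event of Lemma \ref{lem:wishart}. If the constant in $s\geq Cd^{8/3}$ is large enough, then $\tn K\leq c_0^2d^{-1/3}$. So $1+K$ is a PPT swap by Theorem \ref{thm:ball}, and so is its positive multiple $\rho$.

Let $k$ be the Schmidt number of $\rho$. By part (2) of the lemma, $\Tr(K\rho)\leq C\sqrt{kd/s}$. On the other hand, $|\Tr K|\leq d\|K\|_R\leq Cd^2/\sqrt s$. With part (3), this gives
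\[
\Tr(K\rho)=\frac{\Tr K+\|K\|_2^2}{d^2+\Tr K}\geq\frac{cd^2}s-\frac C{\sqrt s}.
\]
Hence $d^2/s\leq C\sqrt{kd/s}$, which is the stated bound on $k$.
\end{proof}

\begin{remark}
The PPT swaps are closed under tensor products and under local completely positive maps, since one can tensor or precompose the maps in \eqref{eq:swap}. With Lemma \ref{lem:class}, this gives a consequence about matrices alone. On the event of Theorem \ref{thm:main}, no local filters applied to any number of copies of $\rho$ produce a state that violates the realignment criterion.
\end{remark}

We end with the relation to finite-dimensional stations. A tracial algebra is \emph{Connes embeddable} if it has a trace-preserving embedding into a tracial ultraproduct of matrix algebras.

\begin{proposition}\label{prop:connes}
Suppose that all the algebras constructed in the proof of Theorem \ref{thm:ball} are Connes embeddable. Then Theorem \ref{thm:ball}, Corollary \ref{cor:volume} and Theorem \ref{thm:main} hold, with other constants, for PPT swaps through matrix algebras.
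\end{proposition}

\begin{proof}
Lift the Choi matrix $[\Phi(E_{ij})]$ to a bounded sequence of self-adjoint matrices $R_n\in M_d\otimes M_{k_n}$. Let $N_n$ be the sum of the negative parts of $R_n$ and of its partial transpose on $M_d$. Since $\Phi$ is PPT, $N_n\to0$ in the normalized Hilbert--Schmidt norm along the ultrafilter. We have $N_n\leq d\,1\otimes\Tr_{\C^d}N_n$, and the right-hand side is invariant under that partial transpose. So $R_n+d\,1\otimes\Tr_{\C^d}N_n$ is PPT, and it lifts the same element.

Doing the same for $\Psi$ shows that every matrix $1+K$ in Theorem \ref{thm:ball} is a limit of PPT swaps through matrix algebras. These swaps form a convex set, and in finite dimensions a convex set has the same interior as its closure. So $1+K$ is such a swap whenever $\tn K<c_0^2d^{-1/3}$. The other two results follow as before.
\end{proof}

\section{Conclusion}

We have shown that, when the middle station is a tracial von Neumann algebra, counterexamples to the PPT square conjecture are typical. They include most induced states over a polynomially long range of environment dimensions, and they fill almost all of the set of swapped states. As anticipated in \cite{CYZ}, the two links are correlated. Their covariance is the random matrix $K$ itself.

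Two questions remain. The first is whether a finite-dimensional station suffices. If it does not, then by Proposition \ref{prop:connes} the elementary formula \eqref{eq:moments} defines a trace that is not Connes embeddable. Such traces were first shown to exist by methods from complexity theory \cite{JNVWY}.

The second is the true threshold for an induced state to be a PPT swap. By \cite{A} and Theorem \ref{thm:main}, it lies between $(4-o(1))d^2$ and $Cd^{8/3}$. Our estimate stops at the reduced disc made of one single and one double factor, for which it gives the bound $g^3\sqrt d$. Going further seems to require a different class of diagrams.

\end{document}
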